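# Near-Optimal Regret for VNF Service Chain Placement under Independent Background Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract—Wang, Wu, Le and Lau posed the problem of learning where to place a chain of virtualized network functions (VNFs) so as to minimize the maximum link load under unknown background traffic. For time-varying demand they state a sublinear regret bound. We determine the minimax regret up to logarithmic factors. Background rates are assumed bounded, independent across links and i.i.d. over time, and the benchmark is the best currently feasible placement. With $m$ links and $T$ slots, an operator who observes the links in use and the maximum load can achieve regret $\tilde O(\sqrt{mT})$, and $\Omega(\sqrt{mT})$ is unavoidable for $T\ge m$. An operator who observes only the maximum load can still achieve $\tilde O(\sqrt{mAT})$ with at most $A$ feasible placements per slot, although our algorithm for this case is not polynomial-time. This rate is also tight up to logarithms for general feasible sets, when $A\ge2$, $T\ge 2mA$ and $m>2\lceil\log_2T\rceil$. Observing only the links in use can force linear regret.**

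## I. Introduction

Network function virtualization lets an operator run a service chain on shared datacenter servers and resize it as demand changes. The chain competes for bandwidth with other workloads, whose traffic is unknown in advance. Good placements must therefore be learned while the service runs.

Wang et al. [1] divide this task into a provisioning stage, which fixes the number of VNF instances, and a placement stage, which minimizes the load on the most congested link. Their main result on placement [1, Thm. 6] states that an $\epsilon_t$-greedy algorithm has sublinear regret. Their explicit bound [1, Thm. 3] assumes a fixed feasible set and contains a term exponential in the number of placements. This leaves the following question:

*What is the smallest achievable regret for service chain placement, and which measurements are needed to achieve it?*

There are two difficulties. (i) The most congested link may be one that the chain does not use and cannot measure, and such a link can change which placement is best. (ii) An expected maximum depends on entire distributions. Each placement shifts these distributions by different real amounts, and new shifts appear whenever demand changes.

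All our results concern bounded background traffic that is independent across links and i.i.d. over time, a known horizon $T$, and the per-slot benchmark of [1]. Our contributions are as follows.

▷ With the feedback specified in [1], we obtain regret $O(\sqrt{mT\log(2K)\log(mT)})$, where $K$ bounds the number of links used by a placement. If all nonzero optimality gaps are at least $\Delta$, the same algorithm has regret $O(m\log(2K)\log(mT)/\Delta)$. Neither bound depends on the number of placements, and the feasible sets may change adaptively. The algorithm runs in polynomial time given the list of feasible placements (Theorem 4).

▷ With no link measurements at all, the congestion level alone suffices for regret $O(\sqrt{mAT\log^3(mT)})$, where $A$ is a known bound on the number of feasible placements per slot. No smoothness or finite support is assumed. This algorithm is not polynomial-time (Theorem 8).

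▷ Both square-root bounds are optimal up to logarithms. The first is tight for a chain of two VNFs when $T\ge m$ (Theorem 9). The second is tight for general feasible sets when $A\ge2$, $T\ge2mA$ and $m>2\lceil\log_2T\rceil$ (Theorem 10). If the congestion level is withheld, regret can be linear, and it can be $\Omega(T^{2/3})$ even when every link is usable (Theorem 11).

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV presents and analyzes the algorithms. Sec. V discusses their scope, Sec. VI proves the lower bounds, and Sec. VII concludes.

## II. Related Work

Online VNF scaling was studied without bandwidth uncertainty in [2] and with it in [1]. Åkerblom et al. [3] analyze Thompson sampling for bottleneck paths in a Bayesian Gaussian model, where only the chosen edges matter.

For semi-bandits with expected-maximum rewards and arbitrary distributions, Chen et al. [4] prove $\tilde O(\sqrt{mKT})$ regret. Variance-sensitive analyses [5], [6] remove the polynomial dependence on $K$ for suitably smooth functions of the means. The strongest general results we know are those of Hu and Ghuge [7] and Zhuo and Nagarajan [8]. Improving on [9], they obtain $O(\sqrt{mT}\log^{3/2}(mT))$ regret for strongly monotone stochastic problems. These frameworks require the objective to be determined by the observed variables. The objective of [1] is not, and Theorem 11 shows that no algorithm using only semi-bandit observations attains a $\sqrt T$ rate for it.

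When the maximum and the identity of the maximizer are observed, Wang, Chen and Vojnović [10] treat finitely supported distributions. Chen et al. [11] obtain $\tilde O(T^{3/4})$ regret for a class of continuous ones. They also obtain $\tilde O(\sqrt T)$ from the value alone for minima of exponential variables. Maximum-only feedback is used in [12] for best-subset identification and in [13] against a single-arm benchmark. We know of no earlier $\sqrt T$ bound from the value alone for arbitrary distributions under action-dependent real shifts.

Several of our tools are borrowed. Bounding the error of a product distribution through an additive divergence is also the approach of [7], [8]. Lemma 3 is a reverse amortization argument in the style of [6], [14]. Our second algorithm uses defensive forecasting [15] and inverse gap weighting [16], [17]. It keeps exponential weights at several scales, as in online chaining [18], over the classical piecewise-polynomial nets [19]. The new ingredients are the reduction of all unmeasured links to one scalar per threshold (Lemmas 1 and 2) and the forecasting bound of Lemma 7.

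## III. Problem Model

### A. System Model

Let $E$ be a set of $m$ links. With $U$ servers and the logical links of [1], $m=U(U-1)$. The horizon $T\ge2$ is known. Rates are divided by a known upper bound, so they lie in $[0,1]$.

The background rate $l_e(t)\in[0,1]$ on link $e$ in slot $t$ has an unknown distribution function $F_e$. These rates are independent across links and slots. The $F_e$ are otherwise arbitrary.

We identify a placement with its load vector $y\in[0,1]^E$, where $y_e$ is the service chain traffic on $e$. It uses the links $S(y)=\{e:y_e>0\}$.

At the start of slot $t$ the operator is given a nonempty finite set $\chi_t$ of feasible placements. In [1], this set is determined by the demand, the provisioning stage, the server capacities, the migration limit and the previous placement. We allow $\chi_t$ to depend arbitrarily on the past, and require only that $l(t)$ is drawn afresh after the placement is chosen. We assume $|\chi_t|\le A$, and $|S(y)|\le K$ for all $y\in\chi_t$, where $K\ge1$.

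### B. Problem Formulation

The operator picks $y_t\in\chi_t$ and incurs the congestion level of [1, Eq. (3)],
$$V_t=\max_{e\in E}\,\big(y_{t,e}+l_e(t)\big).$$
The feedback described in [1, Sec. IV-C] has two parts: the *link readings* $l_e(t)$ for $e\in S(y_t)$, and the value $V_t$.

Under placement $y$, the congestion level has distribution function and mean
$$G_y(z)=\prod_{e\in E}F_e(z-y_e),\qquad \mu(y)=\int_0^2(1-G_y(z))\,dz. \tag{1}$$
The pseudo-regret of [1, Eq. (14)] compares each decision with the best one available in that slot:
$$R(T)=\mathbb E\sum_{t=1}^T r_t,\qquad r_t=\mu(y_t)-\min_{y\in\chi_t}\mu(y)\in[0,2].$$
We write $x^+=\max\{x,0\}$, and $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## IV. Online Algorithms for VNF Placement

### A. Placement with Link Readings and Congestion Levels

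The distributions of unused links need not be learned individually. Let $H(z)=\prod_{e\in E}F_e(z)$. Whenever the denominators are nonzero,
$$G_y(z)=H(z)\prod_{e\in S(y)}\frac{F_e(z-y_e)}{F_e(z)}.$$
The product involves only links that $y$ measures, and $H(z)$ is the same for all placements. We estimate the product from link readings and $H(z)$ from congestion levels.

Put $L=\ln(5mT^3)$ and $\mathcal Z=\{i/T:0\le i<2T\}$. Let $n_e(t)$ be the number of readings of $e$ before slot $t$, and let $\hat F_{e,t}$ be their empirical distribution function. If there are none, set $\hat F_{e,t}\equiv1$ and $L/0=\infty$. Define
$$w_t(y)=\Big(\sum_{e\in S(y)}\min\{1,L/n_e(t)\}\Big)^{1/2},\qquad
q_t(y,z)=\frac{\big(\prod_{e\in S(y)}\hat F_{e,t}(z-y_e)-w_t(y)\big)^+}{\prod_{e\in S(y)}\hat F_{e,t}(z)+w_t(y)}.$$
The denominator is positive, and $0\le q_t\le1$ because each $\hat F_{e,t}$ is nondecreasing.

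> **Algorithm 1: Placement with Link Readings**
>
> For each $z\in\mathcal Z$, initialize $h_z=\eta_z=1$ and $Q_z=N_z=0$. In slot $t$:
>
> 1. Play a $y_t\in\chi_t$ maximizing $\sum_{z\in\mathcal Z}\big(h_zq_t(y,z)+4w_t(y)\big)$.
> 2. Say that $z$ *accepts* the slot if $w_t(y_t)\le\eta_zq_t(y_t,z)$. For each such $z$, add $q_t(y_t,z)$ to $Q_z$ and add $\mathbf 1\{V_t\le z\}$ to $N_z$.
> 3. For each $z$ with $Q_z\ge L/\eta_z^2$, set $h_z=N_z/Q_z+6\eta_z$, then halve $\eta_z$ and reset $Q_z=N_z=0$.
> 4. Record the link readings.

A *stage* of $z$ is a maximal run of slots with the same $\eta_z$. Given the list $\chi_t$, which [1] also enumerates, a slot takes $O(AKT\log T)$ arithmetic operations.

### B. Analysis of Algorithm 1

**Lemma 1.** *With probability at least $1-mT^2e^{-L}$, for all $t\le T$, all $y$ and all $z$,*
$$0\le G_y(z)-H(z)q_t(y,z)\le4w_t(y). \tag{2}$$

*Proof:* Whether $e$ is read is decided before $l(t)$ is drawn. Its successive readings are therefore an initial segment of an i.i.d. sequence. Fix $1\le n<T$. In law, the empirical distribution function of the first $n$ terms is $x\mapsto D(F_e(x))$, where $D$ is the empirical distribution function of $n$ uniform variables on $[0,1]$.

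For $0\le k\le n$, let $[a_k,b_k]=\{p:n\,\mathrm{kl}(k/n,p)\le L\}$. Suppose $D(p)=k/n$. If $p<a_k$, then $k\ge1$ and $D(a_k)\ge k/n$. If $p>b_k$, then $k<n$ and $D(b_k)\le k/n$. By the Chernoff bound, each of these $2n$ events has probability at most $e^{-L}$. A union bound over $e$ and $n$ shows that, with the stated probability,
$$n_e(t)\,\mathrm{kl}\big(\hat F_{e,t}(x),F_e(x)\big)\le L\quad\text{for all $x$ and all $e,t$ with $n_e(t)\ge1$.}$$

On this event, for any reals $x_e$,
$$\Big|\prod_{e\in S(y)}\hat F_{e,t}(x_e)-\prod_{e\in S(y)}F_e(x_e)\Big|\le w_t(y). \tag{3}$$
This is trivial if $w_t(y)\ge1$. Otherwise the two products are the probabilities of the all-ones outcome under two product Bernoulli laws with divergence at most $w_t(y)^2$, and Pinsker's inequality applies.

Write $P=\prod_{e\in S(y)}F_e(z-y_e)$ and $B=\prod_{e\in S(y)}F_e(z)$, with empirical versions $\hat P$ and $\hat B$. Abbreviate $q=q_t(y,z)$ and $w=w_t(y)$. By (3),
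$$Bq\le(\hat B+w)q=(\hat P-w)^+\le P,\qquad Bq\ge(\hat B+w)q-2wq\ge\hat P-3w\ge P-4w.$$
Thus $0\le P-Bq\le4w$. Multiplying by $\prod_{e\notin S(y)}F_e(z)\in[0,1]$ gives (2). ■

**Lemma 2.** *With probability at least $1-1/T$, (2) holds and, at the start of every slot,*
$$0\le h_z-H(z)\le32\eta_z\quad\text{for all }z\in\mathcal Z. \tag{4}$$

*Proof:* Fix $z$ and $\eta=2^{-j}$ with $0\le j<T$. Let $I_t$ indicate that $z$ accepts slot $t$ while $\eta_z=\eta$. It is determined before $l(t)$ is drawn. Put
$$N=\sum_tI_t\mathbf 1\{V_t\le z\},\qquad \Gamma=\sum_tI_tG_{y_t}(z),\qquad Q=\sum_tI_tq_t(y_t,z).$$
A Bernoulli variable $Z$ with mean $g$ satisfies $\mathbb Ee^{\lambda(Z-g)}\le e^{\lambda^2g}$ for $|\lambda|\le1$. Conditioning slot by slot gives $\mathbb E\exp(\lambda(N-\Gamma)-\lambda^2\Gamma)\le1$. Markov's inequality with $\lambda=\pm\eta$ then yields
$$|N-\Gamma|\le\eta\Gamma+L/\eta$$
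except with probability $2e^{-L}$. Over all $z$ and $j$, and including Lemma 1, the failure probability is at most $(4+m)T^2e^{-L}\le1/T$.

Suppose none of these events fails. By (2) and the acceptance rule,
$$H(z)Q\le\Gamma\le(H(z)+4\eta)Q\le5Q.$$
If the stage is completed, then $L/\eta\le\eta Q$, so $|N-\Gamma|\le6\eta Q$. The new value $h_z=N/Q+6\eta$ therefore lies in $[H(z),H(z)+16\eta]$, while $\eta_z$ becomes $\eta/2$. Since (4) also holds initially, it always holds. ■

**Lemma 3.** *For $0<\rho<1$, we have $\sum_t(w_t(y_t)-\rho)^+\le mL(4+\ln K)/\rho$.*

*Proof:* In slot $t$, put $x_e=\min\{1,L/n_e(t)\}$ for $e\in S(y_t)$. Call $e$ *large* if $x_e>\rho^2$, and *medium* if $\rho^2/K<x_e\le\rho^2$. The other $x_e$ sum to at most $\rho^2$. Using $\sqrt{\rho^2+x}\le\rho+x/(2\rho)$,
$$(w_t(y_t)-\rho)^+\le\sum_{e\text{ large}}\sqrt{x_e}+\frac1{2\rho}\sum_{e\text{ medium}}x_e.$$
The count $n_e$ increases at every use of $e$. So the total contribution of one link is at most
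$$1+\sum_{1\le n<L/\rho^2}\sqrt{\frac Ln}+\frac1{2\rho}\sum_{L/\rho^2\le n<KL/\rho^2}\frac Ln\ \le\ 1+\frac{2L}\rho+\frac{L(1+\ln K)}{2\rho}.$$
Summing over links and using $L/\rho\ge1$ proves the claim. ■

**Theorem 4.** *In the model of Sec. III, with link readings and congestion levels observed, Algorithm 1 satisfies*
$$R(T)=O\Big(\sqrt{mT\log(2K)\log(mT)}\Big).$$
*If every placement in every $\chi_t$ is either optimal in $\chi_t$ or worse by at least $\Delta\in(0,2]$, then also*
$$R(T)=O\big(m\log(2K)\log(mT)/\Delta\big).$$

*Proof:* Work on the event of Lemma 2. Since $G_y$ is monotone,
$$0\le\frac1T\sum_{z\in\mathcal Z}(1-G_y(z))-\mu(y)\le\frac1T.$$
By (2) and (4),
$$0\le h_zq_t(y,z)+4w_t(y)-G_y(z)\le32\eta_zq_t(y,z)+4w_t(y).$$
Apply the left inequality to an optimal placement and the right one to $y_t$. By the choice of $y_t$,
$$r_t\le\frac1T+\frac1T\sum_{z\in\mathcal Z}\big(32\eta_zq_t(y_t,z)+4w_t(y_t)\big)\le\frac1T+72w_t(y_t)+\frac{32}T\sum_{z\text{ accepts }t}\eta_zq_t(y_t,z).$$
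The last step uses $|\mathcal Z|=2T$, and $\eta_zq_t(y_t,z)<w_t(y_t)$ when $z$ does not accept.

Fix $0<\epsilon\le2$ and put $\rho=\epsilon/136$. Thresholds with $\eta_z\le\rho$ contribute at most $64\rho$ to the last term. Hence
$$(r_t-\epsilon)^+\le\frac1T+72(w_t(y_t)-\rho)^++\frac{32}T\sum_{\substack{z\text{ accepts }t\\ \eta_z>\rho}}\eta_zq_t(y_t,z).$$
In a stage with parameter $\eta$, the accepted values of $q_t$ sum to at most $L/\eta^2+1\le2L/\eta^2$. Over all slots, one threshold therefore contributes at most $\sum_{\eta=2^{-j}>\rho}2L/\eta\le4L/\rho$ to the last sum.

Now sum over $t$, apply Lemma 3, and add $2T\cdot(1/T)$ for the failure event:
$$\mathbb E\sum_t(r_t-\epsilon)^+\le3+\frac W\epsilon,\qquad W=136L\big(72m(4+\ln K)+256\big).$$
This is trivially true for $\epsilon>2$ as well. Taking $\epsilon=\sqrt{W/T}$ gives $R(T)\le3+2\sqrt{WT}$. Under the gap condition, $r_t\le2(r_t-\Delta/2)^+$, so $R(T)\le6+4W/\Delta$. ■

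### C. Placement from the Congestion Level Alone

Suppose now that only $V_t$ is observed. We forecast its distribution for every feasible placement. By (1), $-\ln G_y$ is a sum of translates of $m$ unknown functions, and smoothing preserves this structure. After smoothing at scale $2^{-j}$, the functions can be described by $\tilde O(m2^j)$ bits. That scale will carry weight only $O(2^{-j})$, so every scale costs $\tilde O(m)$.

**Smoothing.** Put $J=\lceil2\log_2(2mT)\rceil$ and $\nu=2^{-J}$, so that $\sqrt\nu\le1/(2mT)$. Let $\Psi$ be the distribution function of $1+\xi_1+\dots+\xi_{2J}$, where the $\xi_i$ are independent and uniform on $[0,1/(2J)]$. This variable lies in $[1,2]$ and has mean $3/2$. For $j=0,\dots,J$, define
$$\kappa_j(u)=\Psi(2^ju)-\Psi(2^{j-1}u),\qquad\omega_j=\tfrac32\,2^{-j},\qquad \mathsf S_jg(v)=\frac1{\omega_j}\int_{\mathbb R}\kappa_j(z-v)g(z)\,dz.$$
The kernel $\kappa_j$ is nonnegative, is supported on $[2^{-j},2^{2-j}]$, and has integral $\omega_j$. Thus $\mathsf S_j$ is an averaging operator that commutes with translations. Also $\sum_j\omega_j\le3$.

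For $u\le2$, the sum $\sum_j\kappa_j(u)$ telescopes to $\Psi(u/\nu)$, which is $0$ for $u\le\nu$ and $1$ for $u\ge2\nu$. Hence, for bounded measurable $g$ vanishing on $[2,\infty)$ and for $v\in[0,2]$,
$$\Big|\sum_j\omega_j\mathsf S_jg(v)-\int_v^2g(z)\,dz\Big|\le2\nu\|g\|_\infty. \tag{5}$$

**Lemma 5.** *For each $j$ there is a finite set $\mathcal N_j$ of functions on $[-1,2]$, with $\ln|\mathcal N_j|=O(2^jJ^2)$, that has the following property. For every measurable $g:\mathbb R\to[0,J]$, some member of $\mathcal N_j$ is within $5J\nu$ of $\mathsf S_jg$ uniformly on $[-1,2]$.*

*Proof:* Differentiating a convolution with the uniform law on $[0,1/(2J)]$ replaces it by $2J$ times a difference of two translates. Hence $\Psi$ is $J$ times continuously differentiable, with $|\Psi^{(k)}|\le(4J)^k$ for $k\le J$. It follows that $|\kappa_j^{(k)}|\le2(4J2^j)^k$. The support of $\kappa_j$ has length $2\omega_j$, so
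$$|(\mathsf S_jg)^{(k)}|\le4J(4J2^j)^k\qquad(0\le k\le J).$$

Cut $[-1,2]$ into $96\cdot2^j$ intervals of length $2^{-j}/32$, and rescale each to $[0,1]$. The $k$th Taylor coefficient at $0$ has absolute value at most $4J(J/8)^k/k!\le4Je^{J/8}$. The remainder after degree $J-1$ is at most
$$4J(J/8)^J/J!\le4J(e/8)^J\le4J\nu.$$
Rounding the $J$ coefficients toward zero to multiples of $\nu$ adds error at most $J\nu$.

Let $\mathcal N_j$ consist of all piecewise polynomials of this form whose coefficients are multiples of $\nu$ bounded by $4Je^{J/8}$. There are $96\cdot2^jJ$ coefficients, each with $e^{O(J)}$ possible values. ■

**Forecasts.** A forecast is a probability vector $p$ on $\mathcal V=\{0,\nu,2\nu,\dots,2\}$. Let $G^p$ be its distribution function, and put $\Lambda^p=-\ln\max\{G^p,\nu\}$.

An *expert* at scale $j$ is a tuple $\theta=(\theta_e)_{e\in E}\in\mathcal N_j^E$. Its payoff for placement $y$, forecast $p$ and outcome $v\in\mathcal V$ is
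$$\beta_{j,\theta}(y,p,v)=\frac{\phi(v)}{\sum_{v'}p(v')\phi(v')},\qquad\text{where }\ \phi(v)=\exp\Big(\tfrac12\Big[\mathsf S_j\Lambda^p(v)-\sum_{e\in E}\theta_e(v-y_e)\Big]\Big).$$
Given probability weights $\pi_j$ on the experts at scale $j$, put $\bar\beta_j=\sum_\theta\pi_j(\theta)\beta_{j,\theta}$. The next lemma is the fixed-point step of defensive forecasting.

**Lemma 6.** *For all weights $\pi_0,\dots,\pi_J$ and every $y$, some forecast $p$ satisfies*
$$\sum_j\omega_j\big(\bar\beta_j(y,p,v)-1\big)\le0\quad\text{for all }v\in\mathcal V. \tag{6}$$

*Proof:* Call the left side $c_v(p)$. It is continuous in $p$, and $\sum_vp(v)c_v(p)=0$. Put $s(p)=\sum_vc_v(p)^+$. By Brouwer's theorem, the map $p\mapsto(p+c(p)^+)/(1+s(p))$ on the simplex has a fixed point. At that point $c_v^+=s\,p(v)$ for all $v$. Multiplying by $c_v$ and summing gives $\sum_v(c_v^+)^2=0$. ■

> **Algorithm 2: Placement without Link Readings**
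>
> Set $\gamma=\sqrt{AT/(mJ^3)}$ and initialize each $\pi_j$ to be uniform. In slot $t$:
>
> 1. For each $y\in\chi_t$, let $p_{t,y}$ be the lexicographically first solution of (6), and let $\hat\mu_t(y)$ be its mean.
> 2. Put $d_t(y)=\hat\mu_t(y)-\min_{y'\in\chi_t}\hat\mu_t(y')$. Draw $y_t$ with probabilities $\sigma_t(y)=1/(\lambda_t+\gamma d_t(y))$, where $\lambda_t\in[1,A]$ makes them sum to one.
> 3. Observe $V_t$ and round it up to $v_t\in\mathcal V$.
> 4. For all $j$ and $\theta$, multiply $\pi_j(\theta)$ by $\beta_{j,\theta}/\bar\beta_j$, evaluated at $(y_t,p_{t,y_t},v_t)$.

### D. Analysis of Algorithm 2

The key fact is that the total squared forecasting error grows only polylogarithmically in $T$, although the model is nonparametric.

**Lemma 7.** $\ \mathbb E\sum_t\big(\hat\mu_t(y_t)-\mu(y_t)\big)^2=O(mJ^3)$.

*Proof:* Put $\Lambda_e=-\ln\max\{F_e,\nu\}$, which takes values in $[0,J]$, and put $\Lambda_y(z)=\sum_e\Lambda_e(z-y_e)$. Apply Lemma 5 to each $\Lambda_e$. Since $\mathsf S_j$ commutes with translations, there is a fixed expert $\theta^j$ with
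$$\Big|\sum_e\theta_e^j(v-y_e)-\mathsf S_j\Lambda_y(v)\Big|\le5mJ\nu\quad\text{for all }y\in[0,1]^E,\ v\in\mathcal V. \tag{7}$$
Let $X_t=\sum_j\omega_j\ln\beta_{j,\theta^j}(y_t,p_{t,y_t},v_t)$. We bound the sum of the $X_t$ from above, and then each conditional mean from below.

*Upper bound.* The weight of $\theta^j$ starts at $|\mathcal N_j|^{-m}$ and never exceeds one. With payoffs evaluated in slot $t$, this gives
$$\sum_t\ln\beta_{j,\theta^j}\le m\ln|\mathcal N_j|+\sum_t\ln\bar\beta_j.$$
Multiply by $\omega_j$ and sum over $j$. By $\ln x\le x-1$ and (6),
$$\sum_tX_t\le m\sum_j\omega_j\ln|\mathcal N_j|=O(mJ^3). \tag{8}$$

*Lower bound.* Let $\mathbb E_t$ condition on everything up to and including the choice of $y=y_t$. Write $p=p_{t,y}$, and let $\mathbb E_p$ average over $v'\sim p$. Define functions of $z$ by
$$a=e^{-\Lambda_y},\qquad b=e^{-\Lambda^p},\qquad f=\tfrac12(\Lambda^p-\Lambda_y)=\ln\sqrt{a/b}.$$
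Then $f$ vanishes on $[2,\infty)$, $|f|\le mJ/2$, and $|e^f-1|\le\nu^{-1/2}$. Moreover,
$$0\le a-G_y\le\nu,\qquad0\le b-G^p\le\nu. \tag{9}$$
For the first of these, either no factor in (1) is below $\nu$ and $a=G_y$, or some factor is and $G_y\le a\le\nu$.

By (7), then $\ln x\le x-1$, then Jensen's inequality for $\mathsf S_j$,
$$\begin{aligned}\ln\beta_{j,\theta^j}(y,p,v_t)&\ge\mathsf S_jf(v_t)-\ln\mathbb E_p\,e^{\mathsf S_jf(v')}-5mJ\nu\\&\ge\mathsf S_jf(v_t)-\mathbb E_p\,\mathsf S_j(e^f-1)(v')-5mJ\nu.\end{aligned}$$
Sum with weights $\omega_j$, apply (5) to $f$ and to $e^f-1$, and use $|v_t-V_t|\le\nu$. This gives
$$X_t\ge\int_{V_t}^2f-\mathbb E_p\int_{v'}^2(e^f-1)-17mJ\nu-2\sqrt\nu.$$
By Fubini's theorem,
$$\mathbb E_t\int_{V_t}^2f=\int_0^2G_yf,\qquad \mathbb E_p\int_{v'}^2(e^f-1)=\int_0^2G^p(e^f-1).$$
By (9), replacing $G_y$ with $a$ and $G^p$ with $b$ costs at most $mJ\nu+2\sqrt\nu$. Since $J\sqrt\nu\le2$, the total error is at most $18mJ\nu+4\sqrt\nu\le20/T$.

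Finally, $af\ge a(1-e^{-f})=a-\sqrt{ab}$ and $b(e^f-1)=\sqrt{ab}-b$. Therefore
$$\mathbb E_tX_t\ge\int_0^2\big(\sqrt a-\sqrt b\big)^2-\frac{20}T. \tag{10}$$

*Combining the bounds.* By (1) and (9),
$$|\hat\mu_t(y)-\mu(y)|\le\int_0^2|a-b|+2\nu\le2\int_0^2\big|\sqrt a-\sqrt b\big|+2\nu.$$
By Cauchy–Schwarz, its square is at most $16\int_0^2(\sqrt a-\sqrt b)^2+8\nu^2$. Sum over $t$, take expectations, and apply (10) and (8). ■

**Theorem 8.** *In the model of Sec. III, with $A$ known and only the congestion levels observed, Algorithm 2 satisfies*
$$R(T)=O\Big(\sqrt{mAT\log^3(mT)}\Big).$$

*Proof:* We combine Lemma 7 with the inverse gap weighting argument of [16], [17]. Fix a slot and drop the index $t$. Let $y^*$ be optimal, and put $D=\sum_y\sigma(y)(\hat\mu(y)-\mu(y))^2$. The conditional expected regret equals
$$\sum_y\sigma(y)d(y)+\sum_y\sigma(y)\big(\mu(y)-\hat\mu(y)\big)+\big(\hat\mu(y^*)-\mu(y^*)\big)-d(y^*).$$
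The first term is at most $A/\gamma$. The second is at most $\sqrt D\le\gamma D/4+1/\gamma$. The third is at most
$$\sqrt{D/\sigma(y^*)}\le\frac{\gamma D}4+\frac1{\gamma\sigma(y^*)}\le\frac{\gamma D}4+\frac A\gamma+d(y^*).$$
The slot thus contributes at most $3A/\gamma+\gamma D/2$. By Lemma 7, $R(T)\le3AT/\gamma+O(\gamma mJ^3)$, and the choice of $\gamma$ gives the result. ■

## V. Discussions

### A. Shared Physical Links

To handle logical links that share physical links, [1, Sec. V-B] asks for measurements of the individual physical links. Our model allows $E$ to be the set of physical links, provided the routes are known and the background rates on physical links are independent. Theorem 8 then gives $\tilde O(\sqrt{mAT})$ regret from one number per slot, without knowing which link was the bottleneck.

### B. Scope of the Guarantees

Both algorithms choose from the given set $\chi_t$. They therefore respect the capacity and migration constraints of [1] and leave its provisioning cost unchanged. As in [1], the benchmark is the best placement reachable in the current slot, and we make no claim against the best sequence of migrations.

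Algorithm 2 maintains exponentially many weights and solves fixed-point problems. We have not shown that its rate is attainable in polynomial time.

## VI. Performance Limits

We assess the algorithms against lower bounds. Theorems 9 and 11 use the following instance of the system in [1], which we call the *two-VNF chain*. There are two VNFs with one instance each and a constant traffic rate $\alpha$ between them. Each server holds at most one instance, and two migrations are allowed per slot. The feasible set is then fixed. A placement is an ordered pair $uv$ of distinct servers, and it puts load $\alpha$ on link $uv$.

### A. Link Readings and Congestion Levels

**Theorem 9.** *For the two-VNF chain with $\alpha=1$, $U\ge2$ and $T\ge m=U(U-1)$, every algorithm has $R(T)=\Omega(\sqrt{mT})$ for some background distributions.*

*Proof:* Let the background rates be Bernoulli. Choosing link $e$ gives $V_t=1+l_e(t)$, since all other loads are at most one. The feedback reveals exactly $l_e(t)$. This is an $m$-armed Bernoulli bandit, whose minimax regret for $T\ge m\ge2$ is $\Omega(\sqrt{mT})$ [20]. ■

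In particular, a logarithmic bound must depend on the distributions, as the second bound of Theorem 4 does through $\Delta$. The bound displayed in [1, Thm. 3] is $O(\log T)$ uniformly over bounded distributions for a fixed feasible set, so it cannot hold in that generality.

### B. Congestion Levels Only

The next construction uses general feasible sets, and we do not claim that they arise from the migration constraints of [1]. It is in the spirit of apple tasting [21].

**Theorem 10.** *Let $A\ge2$, $T\ge2mA$ and $m>2\lceil\log_2T\rceil$. There is a fixed sequence of feasible sets of size at most $A$ on which every algorithm observing only congestion levels has $R(T)=\Omega(\sqrt{mAT/\log T})$ for some deterministic background rates.*

*Proof:* Put
$$k=\lceil\log_2T\rceil,\quad g=\Big\lfloor\frac{m-1}{2k}\Big\rfloor\ge1,\quad b=\Big\lfloor\sqrt{\frac T{g(A-1)}}\Big\rfloor\ge2,\quad n=b(A-1).$$
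Then $gbn\le T$, so $n\le2^k$. Reserve one link with background rate $1/2$. The *safe* placement puts load one on it and has congestion $3/2$.

From the other links, form $g$ disjoint groups of $k$ pairs. Leftover links have background rate zero. In each group fix $n$ distinct *candidates*, each putting load one on one link from every pair. Independently in each group, choose a uniformly random *good* candidate. Give its links background rate zero, and give the other links of the group rate one. The good candidate has congestion $1$, and every other candidate has congestion $2$.

Process the groups in turn, giving each $b$ blocks of $n$ slots. Each block offers the safe placement and $A-1$ candidates not offered before. Any remaining slots offer only the safe placement.

Fix a group, the good candidates of the other groups, and the algorithm's random bits. The feedback before this group's slots does not depend on its good candidate. Let $c_1,\dots,c_s$ be the distinct candidates that the algorithm would try in this group, in order, if all of them returned $2$.

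If $c_i$ is good, the earlier trials cost at least $(i-1)/2$. If the good candidate is not on the list, it is never played, and its block costs at least $n/2$. The group's expected regret is therefore at least $\frac1n\sum_{i=1}^n(i-1)/2=(n-1)/4\ge n/8$. The total is at least
$$gn/8\ge\sqrt{g(A-1)T}/16=\Omega\big(\sqrt{mAT/\log T}\big).\qquad■$$

### C. Link Readings Only

**Theorem 11.** *Consider the two-VNF chain with three servers and $\alpha=1/2$, and any algorithm that observes only link readings.*

*(a) If server 3 has no free capacity, then $R(T)\ge T/24$ for some background distributions.*

*(b) If all six placements are feasible, then $R(T)\ge T^{2/3}/96$ for some background distributions.*

*Proof:* Choose the background rates as follows:

- $l_{12}=1/4$.
- $l_{21}=1/2$ with probability $1/3$, and $0$ otherwise.
- $l_{13}=3/4$ with probability $s$, and $1/2$ otherwise.
- The other three rates equal $1/2$.

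Then
$$\mu(12)=\frac34,\qquad\mu(21)=\frac13+\frac23\Big(\frac12+\frac s4\Big)=\frac23+\frac s6,$$
and every other placement has $\mu\ge1$.

(a) Link $13$ is never read, so the algorithm behaves identically for $s=0$ and $s=1$. The optimal placements in these two cases differ, and a mistake costs $1/12$ in each. The two regrets sum to $T/12$.

(b) We use the revealing-action argument from partial monitoring [22]. Take $s_\pm=1/2\pm\epsilon$ with $\epsilon=T^{-1/3}/4$. Let $N$ be the expected number of uses of link $13$ under $s_+$. Each use costs at least $1/4$, so we may assume $N\le T^{2/3}/3$.

The divergence between the two laws of the history is then $N\,\mathrm{kl}(s_+,s_-)\le\frac{64}3N\epsilon^2\le\frac12$. Pinsker's inequality gives $\Pr_+(y_t\ne12)+\Pr_-(y_t=12)\ge1/2$ in every slot. Each of these mistakes costs at least $\epsilon/6$. The two regrets sum to at least $T\epsilon/12=T^{2/3}/48$. ■

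The placement algorithm of [1] updates its estimates from link readings alone. By (a), any sublinear guarantee for it needs an exploration premise, such as the one used in [1, Lemma 5].

The example also shows why we estimate distributions rather than means. At $s=3/4$, substituting the exact mean rates into the objective scores placement $21$ at $11/16$ and placement $12$ at $3/4$. This rule selects $21$, whose true expected congestion is $19/24$, and so loses $1/24$ in every slot.

## VII. Concluding Remarks

For bounded background traffic that is independent across links and i.i.d. over time, the placement problem of [1] has minimax regret $\tilde\Theta(\sqrt{mT})$ when $T\ge m$. Links that are never measured thus cost nothing beyond logarithmic factors, provided the congestion level is observed. That observation alone already gives $\tilde O(\sqrt{mAT})$ regret. It remains open to attain the latter rate in polynomial time, to close the logarithmic gaps, and to treat correlated background traffic.
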